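\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage{hyperref}
\setlist[enumerate]{label=(\roman*),itemsep=0pt}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\indep}{\mathrel{\perp\!\!\!\perp}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Sep}{\mathrm{Sep}}

\title{Learning linear acyclic causal models including Gaussian noise with an optimal number of tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the cost of learning a linear acyclic causal model in which some of the disturbances are Gaussian. The algorithm of Cai, Gao and Hara \cite{CGH} recovers the distribution-equivalence pattern (DEP) of such a model for generic parameters, after a run of the PC algorithm that can take exponential time.

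We give an algorithm that recovers the DEP of every faithful model with $O(p^2+pg^{s+2})$ tests in total. Here $p$ is the number of variables, $g$ is the number of Gaussian disturbances, and $s$ is the size of a largest undirected clique of the DEP. For each fixed $s$ we prove a matching lower bound. As a special case, $\Theta(p^{s+3})$ conditional independence tests are necessary and sufficient for learning a Markov equivalence class whose undirected cliques have size at most $s$. Finally, under the randomized exponential time hypothesis, the exponent of the running time must grow linearly in $s$ for any algorithm, even if it is given the exact covariance matrix of a faithful Gaussian model.
\end{abstract}

\section{Introduction}
Causal discovery seeks to recover a directed acyclic graph (DAG) from observational data. We assume throughout that there are no latent confounders. Conditional independence (CI) relationships then determine a faithful DAG up to its Markov equivalence class (MEC). The MEC is represented by a mixed graph, the d-separation-equivalence pattern (DSEP), which the PC algorithm \cite{SGS} computes. If the model is linear and its disturbances are non-Gaussian (LiNGAM), the DAG itself is identifiable \cite{Shimizu2006}.

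Hoyer et al.\ \cite{Hoyer} studied linear models in which any number of disturbances may be Gaussian. They showed that the identifiable object is a refinement of the DSEP, the distribution-equivalence pattern (DEP), and computed it by enumerating the MEC. Cai, Gao and Hara \cite{CGH} replaced the enumeration by $O(p^3)$ tests on regression residuals, where $p$ is the number of variables. Their main theorem says that the resulting algorithm finds the DEP outside a null set of parameters. As they point out, it still needs exponential time, because it starts with the PC algorithm.

A better algorithm for the DSEP does not remove this obstacle. Let $\bar s$ be the size of a largest undirected clique of the DSEP. Franquesa Mon\'es, Zhang and Uhler \cite{FZU} recently proved that $p^{O(\bar s)}$ CI tests suffice to find the DSEP and that $2^{\bar s}-\bar s-1$ are necessary. A complete DAG has $\bar s=p$, even when its DEP is fully directed.

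In this paper, we learn the DEP without passing through the DSEP. Let $g$ be the number of Gaussian disturbances, and let $s\le\bar s$ be the size of a largest undirected clique of the DEP. Our algorithm is correct for every faithful model and performs at most
\[
3p^2+4pg^{s+2}
\]
tests (Theorem \ref{thm:main}). All but $O(p^2)$ of them are ordinary $t$-tests in regressions with exactly Gaussian errors. If the DSEP is given, $2p^2$ tests suffice in place of the $O(p^3)$ of \cite{CGH} (Corollary \ref{cor:given}).

We also prove two lower bounds. First, for each fixed $s$, every algorithm based on CI tests and the usual residual tests needs $\Omega(p^2+pg^{s+2})$ of them (Theorem \ref{thm:lower}). The same arguments give the exact worst-case order $p^{\bar s+3}$ for the problem studied in \cite{FZU} (Corollary \ref{cor:CI}). Second, the dependence on $s$ is not an artifact of using tests. Given the exact covariance matrix of a faithful Gaussian model, the DEP cannot be found in polynomial time unless $\mathrm{NP}=\mathrm{RP}$, and the exponent must be linear in $s$ under the randomized exponential time hypothesis (Theorem \ref{thm:hard}).

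Section \ref{sec:related} reviews earlier methods and identifies the ideas that we take from them. Section \ref{sec:alg} presents the algorithm, Section \ref{sec:lower} the lower bounds, and Section \ref{sec:conclusion} some remaining problems. All proofs are in the Appendix.

\subsection{Terminologies and notations on graphs}
Let $G$ be a DAG on $V=[p]=\{1,\ldots,p\}$, and let $G(U)$ be its subgraph induced by $U$. We write $Pa_i$, $Anc_i$ and $Des_i$ for the parents, ancestors and descendants of $i$. By convention, \emph{$Anc_i$ and $Des_i$ contain $i$}. A set $S$ is \emph{ancestral} if $Anc_i\subseteq S$ for all $i\in S$. A \emph{source} is a vertex without parents. A \emph{V-structure} is a configuration $a\to c\leftarrow b$ with $a$ and $b$ nonadjacent.

A path is \emph{active} given $Z$ if none of its interior noncolliders is in $Z$ and each of its colliders has a descendant in $Z$. For disjoint sets $I,J,Z$, we say that $Z$ \emph{d-separates} $I$ and $J$ if no path between them is active given $Z$. Two DAGs are \emph{Markov equivalent} if they have the same d-separations. This holds exactly when they have the same skeleton and V-structures \cite{VP}.

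An \emph{undirected clique} of a mixed graph is a set of vertices joined pairwise by undirected edges. A single vertex counts as one, so $s\ge1$. For a random vector $\bm X=(x_1,\ldots,x_p)^\top$ and $i\notin Z$, we write $r_{i|Z}$ for the residual of the population least squares regression of $x_i$ on $\bm X_Z$.

\section{Related studies}\label{sec:related}
This section reviews constraint-based algorithms, LiNGAM, and the methods that combine them.

\subsection{PC algorithm and greedy ancestral search}
The PC algorithm \cite{SGS} searches for a separating set for every pair of variables, and its cost is exponential in the maximum degree. Shiragur, Zhang and Uhler \cite{SZU} instead grow an ancestral set. They discard candidates for the next layer by two rules, which imitate the detection of V-structures and the first orientation rule of Meek \cite{Meek}. When $\bar s=1$, they recover the DAG with $O(p^5)$ CI tests.

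The greedy ancestral search of \cite{FZU} extends the two rules to conditioning sets with $\ell$ vertices outside the current ancestral set, and stops increasing $\ell$ by a clique criterion. The bound given there for one extension of the ancestral set is $O(p^{\ell+3})$ tests. Our Algorithm \ref{alg:gauss} uses these two rules and such a stopping criterion. The lower bound $2^{\bar s}-\bar s-1$ of \cite{FZU} builds on \cite{ZSU}. It holds for every graph, but it does not grow with $p$.

On the computational side, Chickering, Heckerman and Meek \cite{CHM} proved that finding a smallest Bayesian network is NP-hard even in the large-sample limit. Their reduction uses hidden variables and does not assume faithfulness to a DAG on the observed variables.

\subsection{LiNGAM and variants}
We consider the model
\begin{equation}\label{eq:model}
\bm X=B\bm X+\bm\epsilon ,
\end{equation}
where $b_{ji}\ne0$ exactly when $i\to j$ is an edge of $G$. The disturbances $\epsilon_1,\ldots,\epsilon_p$ are independent, with mean zero and finite positive variances. Let $N$ be the set of $i$ for which $\epsilon_i$ is non-Gaussian, so that $g=p-|N|$. Every d-separation in $G$ implies the corresponding CI relationship. The model is \emph{faithful} if the converse also holds.

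LiNGAM \cite{Shimizu2006} is the case $N=V$, and the DAG remains identifiable when $g=1$ (see, e.g., \cite{Forre}). DirectLiNGAM \cite{Shimizu2011} repeatedly finds a source by comparing each variable with the residuals of the others on it, and then regresses that source out. This takes $O(p^3)$ pairwise evaluations of independence. RCD \cite{Maeda} uses similar comparisons to find ancestors.

\subsection{PC-LiNGAM and ancestor finding}
Hoyer et al.\ \cite{Hoyer} obtain the DEP from the DSEP by orienting all edges incident to $N$ as in $G$ and applying Meek's rules. These rules are sound and complete in the presence of background knowledge \cite{Meek}, so their definition can be stated as follows.

\begin{definition}[\cite{Hoyer,Meek}]\label{def:dep}
Let $\mathcal E$ be the set of DAGs that are Markov equivalent to $G$ and agree with $G$ on every edge incident to $N$. The DEP has the skeleton of $G$. An edge of it is directed, as in $G$, if all members of $\mathcal E$ orient it in the same way, and is undirected otherwise.
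\end{definition}

PC-LiNGAM \cite{Hoyer} scores up to $p!$ members of the MEC. Cai, Gao and Hara \cite{CGH} extend the ancestor finding of RCD to orient the edges of the DSEP directly. They also observe that a Gaussian variable can have only Gaussian ancestors, which is our starting point.

\section{Proposed Algorithm}\label{sec:alg}
In this section, the model (\ref{eq:model}) is faithful, and $N$, $g$ and $s$ are unknown. A \emph{test} is a yes/no question of one of the following forms, where $I,J,Z$ are disjoint and $i,j\notin Z$ are distinct:
\begin{enumerate}[label=(T\arabic*)]
\item a CI test: is $\bm X_I\indep\bm X_J\mid\bm X_Z$?
\item a coefficient test: is $\Cov(r_{i|Z},r_{j|Z})=0$? Equivalently, does $x_i$ have coefficient zero in the regression of $x_j$ on $\bm X_{Z\cup\{i\}}$?
\item a Gaussianity test: is $r_{i|Z}$ Gaussian?
\item an independence test: is $r_{i|Z}\indep r_{j|Z'}$, for a specified $Z'\in\{Z,Z\cup\{i\}\}$?
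\end{enumerate}
As in the identifiability theorems of \cite{CGH,FZU}, tests are answered correctly. The proposed algorithm uses only (T2)--(T4).

The algorithm grows a set $S$ that is \emph{stable}, meaning ancestral in every member of $\mathcal E$. Each round adds a layer whose disturbances are either all non-Gaussian or all Gaussian.

\subsection{Finding a non-Gaussian layer}
For an ancestral set $S$, define
\[
\Gamma(S)=\{v\notin S : Anc_v\cap N\subseteq S\}.
\]
Part (i) of the next theorem is the observation of \cite{CGH} applied to residuals. Part (iii) is a pairwise form of the criterion of \cite{Shimizu2011}.

\begin{theorem}\label{thm:residual}
Let $S$ be ancestral, and let $i,j\notin S$ be distinct.
\begin{enumerate}
\item $r_{i|S}$ is Gaussian if and only if $i\in\Gamma(S)$.
\item $r_{i|S}\indep r_{j|S}$ if and only if $Anc_i\cap Anc_j\subseteq S$.
\item Suppose that $\Gamma(S)=\emptyset$ and that $r_{i|S}$ and $r_{j|S}$ are dependent. If $r_{i|S}\indep r_{j|S\cup\{i\}}$, then $j$ is not a source of $G(V\setminus S)$. Otherwise, $i$ is not a source of $G(V\setminus S)$.
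\end{enumerate}
\end{theorem}

Thus a dependent pair always eliminates one candidate for a source. An independent pair eliminates none, but by (ii) it stays independent as $S$ grows. Algorithm \ref{alg:ng} marks such a pair and never tests it again.

\begin{algorithm}[ht]
\caption{Finding a non-Gaussian layer}\label{alg:ng}
\begin{algorithmic}[1]
\Require An ancestral set $S\ne V$ with $\Gamma(S)=\emptyset$, and the marks made in earlier rounds
\Ensure The sources of $G(V\setminus S)$
\State $C\gets V\setminus S$
\ForAll{$i<j$ in $V\setminus S$}
 \If{$i,j\in C$ and $\{i,j\}$ is unmarked}
  \If{$r_{i|S}\indep r_{j|S}$} mark $\{i,j\}$
  \ElsIf{$r_{i|S}\indep r_{j|S\cup\{i\}}$} delete $j$ from $C$
  \Else{} delete $i$ from $C$
  \EndIf
 \EndIf
\EndFor
\State \Return $C$
\end{algorithmic}
\end{algorithm}

\subsection{Finding a Gaussian layer}
Now suppose that $\Gamma=\Gamma(S)$ is nonempty. For $u\in S\cup\Gamma$, $v\in\Gamma\setminus\{u\}$ and $W\subseteq\Gamma\setminus\{u,v\}$, let $\Sep(u,v\mid W)$ be the statement that $(S\cup W)\setminus\{u\}$ d-separates $u$ and $v$.

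In a non-Gaussian model, a vanishing partial correlation need not be a CI relationship. For the statements $\Sep$, however, the two notions agree.

\begin{theorem}\label{thm:ttest}
Let $S$ be ancestral, and let $u,v,W$ be as above. The residual of $x_v$ on $\bm X_{S\cup W\cup\{u\}}$ is Gaussian and independent of the regressors. The coefficient of $x_u$ in this regression is zero if and only if $\Sep(u,v\mid W)$ holds.
\end{theorem}

Algorithm \ref{alg:gauss} therefore decides each statement $\Sep$ by one coefficient test. Its rules (R1) and (R2) come from \cite{SZU,FZU}. We use them differently in two respects. The search is confined to $\Gamma$, which makes its depth depend on the DEP instead of the DSEP. Moreover, the rules are applied to only one separating set for each pair, which saves a factor of $|\Gamma|$.

\begin{algorithm}[ht]
\caption{Finding a Gaussian layer}\label{alg:gauss}
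\begin{algorithmic}[1]
\Require A stable set $S$ and $\Gamma=\Gamma(S)\ne\emptyset$
\Ensure A layer and the undirected edges in it
\State $C\gets\Gamma$; all pairs $\{u,v\}$ with $u\in S\cup\Gamma$, $v\in\Gamma\setminus\{u\}$ are \emph{open}
\For{$\ell=0,1,2,\ldots$}
 \ForAll{open pairs $\{u,v\}$, written so that $v\in\Gamma$}
  \If{$\Sep(u,v\mid W)$ for some $W\subseteq\Gamma\setminus\{u,v\}$ with $|W|=\ell$}
   \State Fix one such $W$ and close the pair $\{u,v\}$
   \State Delete from $C$ each $w\in\Gamma\setminus(W\cup\{u\})$ that satisfies
   \Statex \hspace{5em}(R1) $w\ne v$ and not $\Sep(u,v\mid W\cup\{w\})$, or
   \Statex \hspace{5em}(R2) $u\in S$, $\Sep(u,w\mid W)$, and not $\Sep(u,w\mid\emptyset)$
  \EndIf
 \EndFor
 \If{$C$ has no subset of size $\ell+1$ all of whose pairs are open}
  \State \Return $C$ and the open pairs contained in $C$
 \EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

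\begin{theorem}\label{thm:gauss}
Let $S$ be stable and $\Gamma=\Gamma(S)\neq\emptyset$. Algorithm \ref{alg:gauss} stops with $\ell\le s$ after at most $4p|\Gamma|^{s+1}$ tests. It returns a nonempty set $U$ with the following properties.
\begin{enumerate}
\item $S\cup U$ is stable.
\item The returned pairs are exactly the edges of $G(U)$, and they are all undirected in the DEP.
\item A vertex $u\in S$ is a parent of $v\in U$ if and only if $\Sep(u,v\mid\emptyset)$ fails.
\end{enumerate}
\end{theorem}

\subsection{Algorithm for finding DEP}
Algorithm \ref{alg:main} combines the two procedures. It needs no final application of orientation rules.

\begin{algorithm}[ht]
\caption{Finding the DEP layer by layer}\label{alg:main}
\begin{algorithmic}[1]
\Require $\bm X=(x_1,\ldots,x_p)^\top$
\Ensure The DEP $G_{\mathrm{dep}}$
\State $S\gets\emptyset$; $G_{\mathrm{dep}}\gets$ the empty graph on $V$; no pair is marked
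\While{$S\ne V$}
 \State $\Gamma\gets\{v\notin S: r_{v|S}\text{ is Gaussian}\}$
 \If{$\Gamma=\emptyset$} obtain $U$ from Algorithm \ref{alg:ng}
 \Else{} obtain $U$ from Algorithm \ref{alg:gauss} and add its undirected edges to $G_{\mathrm{dep}}$
 \EndIf
 \ForAll{$u\in S$ and $v\in U$}
  \State Add $u\to v$ if $x_u$ has a nonzero coefficient in the regression of $x_v$ on $\bm X_S$
 \EndFor
 \State $S\gets S\cup U$
\EndWhile
\State \Return $G_{\mathrm{dep}}$
\end{algorithmic}
\end{algorithm}

Consider the running example of \cite{CGH}, the complete DAG with causal order $1,2,3,4$ and $N=\{2\}$. The first round has $\Gamma=U=\{1\}$. In the second round $\Gamma=\emptyset$, and Algorithm \ref{alg:ng} returns $\{2\}$. In the third round $\Gamma=\{3,4\}$. No pair is closed, and Algorithm \ref{alg:gauss} returns the edge $3-4$ at $\ell=2$. The other five edges join different layers and are directed.

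The following is our main theorem.

\begin{theorem}\label{thm:main}
For every faithful model (\ref{eq:model}), Algorithm \ref{alg:main} returns the DEP. It performs at most $\binom{p+1}2$ Gaussianity tests, $3\binom p2$ independence tests, and $\binom p2+4pg^{s+2}$ coefficient tests. The total is at most $3p^2+4pg^{s+2}$.
\end{theorem}

\subsection{Complexity Analysis}
Let $n>p$ be the sample size. As in \cite{CGH}, we charge $O(n^2)$ for an independence test by HSIC \cite{Gretton} and $O(n\log n)$ for a Gaussianity test. Whenever a vertex enters $S$, we update the residuals in time $O(np)$ and perform one Gauss--Jordan pivot on the sample covariance matrix in time $O(p^2)$. A coefficient test then requires at most $s+2$ further pivots on a submatrix of order at most $s+3$. The stopping criterion of Algorithm \ref{alg:gauss} costs $O(s^3g^{s+1})$ per round. A run in which the tests are correct therefore takes time
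\[
O(n^2p^2+s^3pg^{s+2}).
\]
By Theorem \ref{thm:ttest}, the $t$-tests in Algorithm \ref{alg:gauss} have their exact nominal level for each fixed valid input $(S,\Gamma)$.

For example, let $G$ be complete, and suppose that no two consecutive vertices have Gaussian disturbances. Then $s=1$, and Algorithm \ref{alg:main} runs in polynomial time. Any method that first determines the DSEP from CI tests needs at least $2^p-p-1$ tests on this model \cite{FZU}.

The bounds of $O(p^3)$ tests and $O(n^2p^3)$ time in \cite{CGH} concern only the passage from the DSEP to the DEP. For that task we save a factor of $p$ in the number of tests, for all $g$ and $s$.

\begin{corollary}\label{cor:given}
Given the DSEP of a faithful model, its DEP can be found with at most $2p^2$ tests and polynomial additional time.
\end{corollary}

\section{Lower Bounds}\label{sec:lower}
Both lower bounds use one family of graphs.

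\begin{definition}\label{def:seg}
Let $V$ be the disjoint union of $A$ and $R$, with $|A|\ge3$. Order $R$ linearly as
\[
Q_1,\ c_1,\ Q_2,\ c_2,\ \ldots,\ Q_m,\ c_m,\ Q_{m+1},
\]
where the $c_t$ are vertices and the $Q_t$ are blocks of vertices. The block $Q_1$ is nonempty, and the others may be empty. Let $a_1,\ldots,a_m\in A$ be distinct. The \emph{segmented DAG} has an edge from each vertex of $R$ to every later one, and an edge from each vertex of $A$ to each vertex of $R$, except for the $m$ edges $a_t\to c_t$. It has no other edges.
\end{definition}

The undirected edges of its DSEP lie within the blocks. On the other hand, each pair $\{a_t,c_t\}$ has just one separating set (Lemma \ref{lem:seg}). Hiding a missing edge behind a single conditioning set is also the idea of the lower bounds in \cite{ZSU,FZU}. Here many such edges are chained together, so that the hidden sets range over a large pool of vertices while all undirected cliques remain small.

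\subsection{Number of tests}
\begin{theorem}\label{thm:lower}
Let $p\ge2$, $0\le g\le p$ and $s\ge1$. Consider the faithful models with $p$ variables, at most $g$ Gaussian disturbances, and no undirected clique of size greater than $s$ in the DEP. Suppose that an adaptive randomized algorithm accesses the model only through at most $T$ tests (T1)--(T4), and returns the DEP of each of these models with probability at least $2/3$. Then $T\ge\binom p2$. If $g\ge4(s+1)$, then also
\begin{equation}\label{eq:lower}
T\ \ge\ \frac{p}{6\,(s+1)!}\Bigl(\frac{g}{8e}\Bigr)^{s+2}-p .
\end{equation}
Hence the optimal number of tests is $\Theta(p^2+pg^{s+2})$, with constants depending only on $s$.
\end{theorem}

The analysis of Algorithm \ref{alg:gauss} is purely graphical, so it also applies without linearity.

\begin{corollary}\label{cor:CI}
Fix $s\ge1$. Consider all distributions that are Markov and faithful to a DAG on $p$ vertices with $\bar s\le s$. The optimal worst-case number of CI tests for finding the DSEP is $\Theta(p^{s+3})$.
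\end{corollary}

For $s=1$, this replaces the bound $O(p^5)$ of \cite{SZU} by the optimal $\Theta(p^4)$. For general $s$, it shows that the base $p$ in the upper bound of \cite{FZU} is unavoidable: no function $f$ makes $f(\bar s)\,p^{O(1)}$ tests sufficient.

\subsection{Computation time}
An algorithm may use the numerical values of the covariances and thereby escape Theorem \ref{thm:lower}. Consider therefore the \emph{exact covariance problem}. Its input is a positive definite integer matrix $\Sigma$ of binary length $L$, with the promise that $\mathrm N(0,\Sigma)$ is the distribution of a faithful model (\ref{eq:model}). Its output is the DEP, which here equals the DSEP. Algorithm \ref{alg:main} with rational arithmetic solves it in time $p^{s+3}L^{O(1)}$.

The randomized exponential time hypothesis (rETH) asserts that, for some $\gamma>0$, no bounded-error randomized algorithm decides 3-SAT with $\nu$ variables in time $O(2^{\gamma\nu})$.

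\begin{theorem}\label{thm:hard}
The following statements hold for bounded-error randomized algorithms.
\begin{enumerate}
\item The exact covariance problem cannot be solved in polynomial time unless $\mathrm{NP}=\mathrm{RP}$.
\item Under rETH, there is $\delta>0$ such that, for every sufficiently large fixed $s$, the problem cannot be solved in time $O(L^{\delta s})$ on inputs whose DEP has no undirected clique of size greater than $s$.
\end{enumerate}
\end{theorem}

\section{Conclusion}\label{sec:conclusion}
The DEP of every faithful linear acyclic model can be learned directly. For fixed $s$, the optimal number of tests is $\Theta(p^2+pg^{s+2})$. Under rETH, an exponent linear in $s$ is necessary even with exact knowledge of the distribution.

These results concern population quantities, and we have not carried out numerical experiments. With data, the error probability of Algorithm \ref{alg:main} is at most the sum of the error probabilities of the tests in its error-free run. The optimal sample size, and a good way to recover from an incorrect test, remain to be found. Also, our reduction gives no inverse polynomial lower bound on the nonzero partial correlations. We do not know whether Theorem \ref{thm:hard} survives such a restriction.

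\appendix
\section{Appendix}
\subsection{Some basic facts on the linear causal model}
Consider linear forms in the disturbances. By Cram\'er's theorem \cite{Cramer}, a nonzero form is Gaussian exactly when it involves no $\epsilon_k$ with $k\in N$. By the Darmois--Skitovich theorem \cite{Darmois,Skitovich}, two independent forms cannot both involve the same $\epsilon_k$ with $k\in N$. Conversely, if two uncorrelated forms share no such $\epsilon_k$, their Gaussian parts are uncorrelated, and so the forms are independent. Thus
\begin{equation}\label{eq:DS}
\parbox{0.8\textwidth}{two forms are independent if and only if they are uncorrelated and share no non-Gaussian disturbance.}
\end{equation}

Write $d_{vk}$ for the $(v,k)$ entry of $(I-B)^{-1}$, so that $x_v=\sum_{k\in Anc_v}d_{vk}\epsilon_k$ and $d_{vv}=1$.

\begin{lemma}\label{lem:res}
In a faithful model, $d_{vk}\ne0$ for all $k\in Anc_v$. If $S$ is ancestral and $v\notin S$, then
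\[
r_{v|S}=\sum_{k\in Anc_v\setminus S}d_{vk}\epsilon_k ,
\]
and the vector of these residuals is independent of $\bm X_S$.
\end{lemma}
\begin{proof}
Suppose that $k\in Anc_v\setminus\{v\}$ and $d_{vk}=0$. Then $\epsilon_k$ is independent of $(x_v,\bm X_{Pa_k})$, so $x_k\indep x_v\mid\bm X_{Pa_k}$. A directed path from $k$ to $v$ is active given $Pa_k$, contradicting faithfulness. The other claims hold because $\bm X_S$ and $\bm\epsilon_S$ have the same linear span.
\end{proof}

\begin{lemma}\label{lem:exist}
For every DAG $G$ and every $N\subseteq V$, there is a faithful model with continuous disturbances, graph $G$ and non-Gaussian set $N$, in which $\Cov(r_{i|Z},r_{j|Z})=0$ exactly when $Z$ d-separates $i$ and $j$.
\end{lemma}
\begin{proof}
A faithful Gaussian model on $G$ exists \cite{SGS}. For $k\in N$, replace the density $f_k$ of $\epsilon_k$ by $(1-\eta)f_k+\eta\tilde f_k$, where $\tilde f_k$ is a mixture of two distinct centered normal densities and has the same variance as $f_k$. For $0<\eta<1$ the new disturbance has positive excess kurtosis, and the covariance matrix of $\bm X$ is unchanged.

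All marginal densities of $\bm X$ are continuous in their arguments and polynomial in $\eta$. If $Z$ does not d-separate $I$ and $J$, the identity $f_{I\cup J\cup Z}f_Z=f_{I\cup Z}f_{J\cup Z}$ between these marginals fails at some point when $\eta=0$. For small $\eta$ it then fails in a neighborhood of that point. There are finitely many triples $(I,J,Z)$, so a small $\eta>0$ works for all of them.
\end{proof}

The next lemma collects standard properties of d-separation (see \cite{Pearl}).

\begin{lemma}\label{lem:dsep}
Let $a,c\notin Z$ be distinct vertices of a DAG.
\begin{enumerate}
\item If $Pa_c\subseteq Z$ and $Z\cup\{a\}$ contains no descendant of $c$, then $Z$ d-separates $a$ and $c$.
\item If $Z$ d-separates $a$ and $c$, then so does $Z\cap Y$ for every ancestral set $Y$ containing $a$ and $c$.
\item Let $w\notin Z\cup\{a,c\}$. If $Z$ d-separates $a$ and $c$, but d-separates $w$ from neither of them, then $Z\cup\{w\}$ does not d-separate $a$ and $c$.
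\end{enumerate}
\end{lemma}
\begin{proof}
(i) A path that leaves $c$ through a parent is blocked there. A path that leaves through a child cannot be directed all the way to $a$, and it is blocked at its first collider.

(ii) Every vertex on a path that is active given $Z\cap Y$ is an ancestor of an endpoint or of a collider, and so lies in $Y$. Such a path is also active given $Z$.

(iii) In a faithful Gaussian model on the DAG, the conditional covariances satisfy $\sigma_{ac|Z\cup\{w\}}=\sigma_{ac|Z}-\sigma_{aw|Z}\sigma_{cw|Z}/\sigma_{ww|Z}\neq0$.
\end{proof}

\subsection{Proofs of Theorems in Section \ref{sec:alg}}
\begin{proof}[Proof of Theorem \ref{thm:residual}]
Part (i) follows from Lemma \ref{lem:res} and Cram\'er's theorem.

(ii) If $Anc_i\cap Anc_j\subseteq S$, the two residuals involve disjoint sets of disturbances. Conversely, if they are independent, then $x_i\indep x_j\mid\bm X_S$ by Lemma \ref{lem:res}, so $S$ d-separates $i$ and $j$. A common ancestor outside $S$ would yield a path from $i$ to $j$ that avoids $S$ and has no colliders, which is impossible.

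(iii) If $i$ is a source of $G(V\setminus S)$, then $r_{i|S}=\epsilon_i$. The residual $r_{j|S\cup\{i\}}=r_{j|S}-d_{ji}\epsilon_i$ does not involve $\epsilon_i$, so the two are independent.

If $j$ is a source, then $r_{j|S}=\epsilon_j$, and $j\in N$ because $\Gamma(S)=\emptyset$. By (ii), $j\in Anc_i$, so $r_{i|S}$ involves $\epsilon_j$. The coefficient of $\epsilon_j$ in $r_{j|S\cup\{i\}}$ is
\[
1-\frac{d_{ij}^2\Var(\epsilon_j)}{\Var(r_{i|S})},
\]
which is positive because $r_{i|S}$ also involves $\epsilon_i$. By (\ref{eq:DS}), $r_{i|S}$ and $r_{j|S\cup\{i\}}$ are dependent.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ttest}]
By Lemma \ref{lem:res}, the vector $(r_{w|S})_{w\in\Gamma}$ is jointly Gaussian and independent of $\bm X_S$. The residual in the theorem is the residual of $r_{v|S}$ on the variables $r_{w|S}$ with $w\in(W\cup\{u\})\setminus S$. It is therefore Gaussian and independent of these variables and $\bm X_S$ jointly, that is, of the regressors.

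Put $Z=(S\cup W)\setminus\{u\}$. If the coefficient of $x_u$ is zero, it follows that $x_u\indep x_v\mid\bm X_Z$, and faithfulness gives $\Sep(u,v\mid W)$. Conversely, d-separation makes the coefficient zero in the Gaussian model with the same $B$ and the same disturbance variances. That model has the same covariance matrix as ours, and hence the same regression coefficients.
\end{proof}

We prove Theorem \ref{thm:gauss} through three lemmas, in which $S$ is stable and $\Gamma=\Gamma(S)\ne\emptyset$. Note that $S\cup\Gamma$ is ancestral and $\Gamma\cap N=\emptyset$. Call $c\in\Gamma$ \emph{obstructed} if it has a parent $b\in\Gamma$ for which one of the following holds:
\begin{enumerate}[label=(O\arabic*)]
\item $c$ has a parent $a\ne b$ that is not adjacent to $b$;
\item $b$ has a parent $a\in S$ that is not adjacent to $c$.
\end{enumerate}
Let $U^*$ be the set of vertices in $\Gamma$ that have no obstructed ancestor. It contains the sources of $G(\Gamma)$, and $S\cup U^*$ is ancestral in $G$. Let $\omega\ge1$ be the size of a largest clique in the skeleton of $G(U^*)$.

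\begin{lemma}\label{lem:reroot}
For every $v\in U^*$, there is $H\in\mathcal E$ in which all parents of $v$ lie in $S$. Consequently, all edges of $G(U^*)$ are undirected in the DEP, and $\omega\le s$.
\end{lemma}
\begin{proof}
Since (O1) fails on $U^*$, the DAG $G(U^*)$ has no V-structure, so its skeleton is chordal. Maximum cardinality search started at $v$ orders $U^*$ so that $v$ comes first and the earlier neighbors of every vertex form a clique \cite{TY}. Obtain $H$ from $G$ by reorienting the edges within $U^*$ along this order. The graph $H$ is acyclic because $S$ and $S\cup U^*$ are ancestral. No edge incident to $N$ has changed.

Since (O1) and (O2) fail on $U^*$, adjacent vertices of $U^*$ have the same parents in $S$. Hence neither $G$ nor $H$ has a V-structure that uses an edge within $U^*$. All other V-structures are unchanged, so $H\in\mathcal E$. Applying this construction to each endpoint of an edge of $G(U^*)$ realizes both of its orientations in $\mathcal E$.
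\end{proof}

\begin{lemma}\label{lem:sound}
Let $w\in U^*$. A vertex $u\in S$ is a parent of $w$ if and only if $\Sep(u,w\mid\emptyset)$ fails. Algorithm \ref{alg:gauss} never deletes $w$.
\end{lemma}
\begin{proof}
We work in the DAG $H$ that Lemma \ref{lem:reroot} provides for $w$. It has the same d-separations as $G$, and both $S$ and $S\cup\{w\}$ are ancestral in it. If $u\in S$ is not adjacent to $w$, then $\Sep(u,w\mid\emptyset)$ holds by Lemma \ref{lem:dsep}(i). If $u$ is adjacent to $w$, then it is a parent of $w$ in both $G$ and $H$, and no set d-separates the two. This proves the first claim and shows that (R2) never applies to $w$.

Suppose that (R1) applies to $w$, and put $Z=(S\cup W)\setminus\{u\}$. Some path from $u$ to $v$ in $H$ is active given $Z\cup\{w\}$ but not given $Z$. It has a collider that is an ancestor of $w$ and is not in $Z$. This collider lies in $S\cup\{w\}$ and differs from the endpoint $u$, so it is $w$. Its two neighbors on the path are in $S$. One of them is different from $u$, and it is different from $v\notin S$. It is thus an interior noncollider in $Z$, so the path is not active, a contradiction.
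\end{proof}

\begin{lemma}\label{lem:complete}
Algorithm \ref{alg:gauss} stops at $\ell=\omega$ and returns $U^*$ and the edges of $G(U^*)$.
\end{lemma}
\begin{proof}
Adjacent pairs are never closed, and $U^*\subseteq C$ by Lemma \ref{lem:sound}. So the algorithm cannot stop at $\ell<\omega$.

We first claim that every nonadjacent pair $a\in S\cup U^*$, $b\in U^*$ is closed at a level $\ell\le\omega-1$. After exchanging $a$ and $b$ if necessary when both are in $U^*$, we have $a\notin Des_b$. Lemma \ref{lem:dsep}(i) gives $\Sep(a,b\mid Pa_b\setminus S)$. The set $(Pa_b\setminus S)\cup\{b\}$ is a clique in $U^*$, which proves the claim.

Next, let $w\in\Gamma\setminus U^*$. Among the obstructed ancestors of $w$, let $c$ be the earliest in a causal order of $G$. Then $Pa_c\subseteq S\cup U^*$. We show that $w$ is deleted by the end of level $\omega$.

\emph{Case 1: $c$ satisfies (O1), with parents $a$ and $b$.} By the claim, $\{a,b\}$ is closed with some set $W$. Any conditioning set that contains $w$ activates the path $a\to c\leftarrow b$. Hence $w\notin W$, and $\Sep(a,b\mid W\cup\{w\})$ fails. Since $w\ne a,b$, rule (R1) deletes $w$.

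\emph{Case 2: $c$ does not satisfy (O1).} Then $Pa_c\setminus S$ is a clique in $U^*$. By (O2), there is a path $a\to b\to c$ with $a\in S$, $b\in\Gamma$, and $a,c$ nonadjacent. Lemma \ref{lem:dsep}(i) gives $\Sep(a,c\mid Pa_c\setminus S)$. Hence $\{a,c\}$ is closed at a level $\ell\le\omega$, with a set $W$ of the smallest possible size. Lemma \ref{lem:dsep}(ii) with $Y=S\cup Anc_c$ shows that $W\subseteq Anc_c\setminus\{c\}$. Thus $Z=(S\cup W)\setminus\{a\}$ contains no descendant of $c$, and in particular $w\notin W$.

The directed path $a\to b\to c\to\cdots\to w$ shows that $\Sep(a,w\mid\emptyset)$ fails. If $\Sep(a,w\mid W)$ holds, rule (R2) deletes $w$. Otherwise $w\ne c$, and $Z$ does not d-separate $w$ from $a$. It does not d-separate $w$ from $c$ either, since a directed path from $c$ to $w$ avoids $Z$. By Lemma \ref{lem:dsep}(iii), rule (R1) deletes $w$.

At the end of level $\omega$ we therefore have $C=U^*$, and the open pairs in $C$ are the edges of $G(U^*)$. The stopping criterion is met.
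\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
The three lemmas give $U=U^*\ne\emptyset$, the bound $\ell\le s$, and parts (ii) and (iii).

For (i), let $H\in\mathcal E$ and $j\in N$. The set $Pa_j$ is the same in $H$ as in $G$. A vertex outside $Pa_j\cup\{j\}$ is a descendant of $j$ exactly when $Pa_j$ does not d-separate it from $j$. Hence $Des_j$ is also the same, and so is
\[
\Gamma(S)=V\setminus\Bigl(S\cup\bigcup_{j\in N\setminus S}Des_j\Bigr).
\]
The run of Algorithm \ref{alg:gauss} depends only on $S$, $\Gamma$ and the d-separations, and $H$ defines the same class $\mathcal E$ as $G$. Lemma \ref{lem:complete} applied to $H$ shows that $U$ is also the set $U^*$ defined from $H$. Thus $S\cup U$ is ancestral in $H$.

Finally, there are at most $p|\Gamma|$ pairs. For each pair, the search tries at most $\sum_{\ell\le s}\binom{|\Gamma|-1}{\ell}\le|\Gamma|^s$ sets. A pair is closed at most once, and the two rules then use at most $3|\Gamma|$ tests. The total is at most $p|\Gamma|(|\Gamma|^s+3|\Gamma|)\le4p|\Gamma|^{s+1}$.
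\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We show by induction that $S$ is stable and that $G_{\mathrm{dep}}$ agrees with the DEP on $S$. By Theorem \ref{thm:residual}(i), the algorithm computes $\Gamma=\Gamma(S)$. If $\Gamma\ne\emptyset$, Theorems \ref{thm:ttest} and \ref{thm:gauss} show that $S\cup U$ is stable, and that the edges within $U$ and the adjacencies between $S$ and $U$ are correct.

Suppose that $\Gamma=\emptyset$. By Theorem \ref{thm:residual}(iii), Algorithm \ref{alg:ng} deletes no source of $G(V\setminus S)$. Any two surviving vertices form a marked pair. Since $S$ only grows, Theorem \ref{thm:residual}(ii) shows that they have no common ancestor outside $S$. Every vertex outside $S$ descends from a source of $G(V\setminus S)$, so $U$ is exactly the set of these sources. They are pairwise nonadjacent and belong to $N$. Their parents are therefore the same in all members of $\mathcal E$, and $S\cup U$ is stable. For $v\in U$, the regression of $x_v$ on $\bm X_S$ is its structural equation, so $Pa_v$ is found correctly.

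In both cases, the edges from $S$ to $U$ are directed in the DEP because $S$ is stable. Since $U\ne\emptyset$, the algorithm terminates with the DEP.

The numbers $|V\setminus S|$ in different rounds are distinct elements of $[p]$. Hence there are at most $\binom{p+1}2$ Gaussianity tests. Algorithm \ref{alg:ng} uses one test for each new mark and two for each deletion. Over the whole run there are at most $\binom p2$ marks and at most $\sum_{k=1}^p(k-1)=\binom p2$ deletions. Each pair of vertices is tested at most once for an edge from $S$ to $U$. Each call of Algorithm \ref{alg:gauss} has $|\Gamma|\le g$ and adds a vertex outside $N$ to $S$. There are thus at most $g$ calls, using at most $4pg^{s+2}$ tests together.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:given}]
Run Algorithm \ref{alg:main} without coefficient tests, taking $U=\Gamma$ whenever $\Gamma\ne\emptyset$. The set $S$ remains ancestral in $G$, which is all that Algorithm \ref{alg:ng} needs. This uses at most $\binom{p+1}2+3\binom p2\le2p^2$ tests. The union of the layers returned by Algorithm \ref{alg:ng} is $N$, and none of these layers contains an edge. Every edge incident to $N$ therefore points from an earlier layer to a later one. Orient these edges in the DSEP and apply Meek's rules.
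\end{proof}

\subsection{Some properties of a segmented DAG}
In a segmented DAG, let $W_t$ be the set of vertices of $R$ that precede $c_t$, and put $Z_t=(A\setminus\{a_t\})\cup W_t$.

\begin{lemma}\label{lem:seg}
A segmented DAG has the following properties.
\begin{enumerate}
\item A set $Z$ d-separates $i$ and $j$ if and only if either $Z\cup\{i,j\}\subseteq A$, or $\{i,j\}=\{a_t,c_t\}$ and $Z=Z_t$ for some $t$.
\item Every undirected edge of the DSEP, and hence of the DEP for any $N$, lies within a block.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The nonadjacent pairs are the pairs within $A$ and the pairs $\{a_t,c_t\}$. Let $q\in Q_1$ be the first vertex of $R$. It is a child of all of $A$ and an ancestor of all of $R$.

Let $a,a'\in A$. If $Z$ meets $R$, the path $a\to q\leftarrow a'$ is active. If $Z\subseteq A$, every path from $a$ to $a'$ has a collider in $R$ and is blocked.

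Suppose that $Z$ d-separates $a_t$ and $c_t$. The paths $a_t\to v\to c_t$ force $W_t\subseteq Z$. The paths $a_t\to v\leftarrow c_t$ exclude every later $v\in R$ from $Z$. The paths $a_t\to q\leftarrow a\to c_t$ force $A\setminus\{a_t\}\subseteq Z$. So $Z=Z_t$. Conversely, $Z_t=Pa_{c_t}$ d-separates the pair by Lemma \ref{lem:dsep}(i).

(ii) Each vertex of $R$ has at least two parents in $A$. So every edge from $A$ to $R$ belongs to a V-structure and has the same orientation throughout the MEC. For $v\in R\setminus\{c_t\}$ we have $a_t\to v$. The orientation of the edge between $v$ and $c_t$ is then determined by whether $(a_t,v,c_t)$ is a V-structure. Acyclicity now fixes all edges between different blocks.
\end{proof}

\subsection{Proofs of Theorems in Section \ref{sec:lower}}
\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $K$ admissible models with distinct DEPs. By averaging, we can fix the random bits so that the algorithm is correct on at least $2K/3$ of them. It then has at least $2K/3$ distinct outputs.

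First take $N=V$ and all $2^{\binom p2}$ DAGs compatible with a fixed order, with models from Lemma \ref{lem:exist}. This gives $2^T\ge\frac23\,2^{\binom p2}$. Since $T$ is an integer, $T\ge\binom p2$.

Now let $g\ge4(s+1)$. Put $m=\lfloor g/(4(s+1))\rfloor$ and $\rho=m(s+1)$, so that $g/8\le\rho\le g/4$. Fix $R$ of size $\rho$ and let $A=V\setminus R$. Then $|A|-m\ge p/2\geq 4$. Consider all segmented DAGs with $|Q_1|=\cdots=|Q_m|=s$ and $Q_{m+1}=\emptyset$, each block being ordered by vertex labels. Give each of them a model from Lemma \ref{lem:exist} with $N=A$. These models are admissible by Lemma \ref{lem:seg}(ii). By Lemma \ref{lem:seg}(i) they have different d-separations, and hence different DEPs. Their number is
\[
K=\frac{\rho!}{(s!)^m}\cdot\frac{|A|!}{(|A|-m)!}\ \ge\ \Bigl(\frac{(\rho/e)^{s+1}}{s!}\cdot\frac p2\Bigr)^m .
\]

Call the $m$ pairs $(c_t,Z_t)$ the \emph{keys} of a model. A \emph{guess} asks whether a specified pair $(v,Z)$ is a key. On this family, every test can be answered with at most two guesses, as we now check.

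By Lemma \ref{lem:seg}(i), whether $Z$ d-separates $i$ and $j$ is known in advance unless one of them is in $A$ and the other, say $j$, is in $R$. In that case it holds exactly when $(j,Z)$ is a key, since $A\setminus Z_t=\{a_t\}$. This settles (T2), and (T1) for single vertices. A set $Z$ that meets $R$ d-separates at most one pair of vertices, because the $Z_t$ are distinct. So all other instances of (T1) have answers known in advance.

Let $D(i,Z)$ be the set of $a\in A$ for which $r_{i|Z}$ involves $\epsilon_a$. Since $x_a=\epsilon_a$, this is the set of $a\in A$ with $\Cov(r_{i|Z},x_a)\ne0$. Lemmas \ref{lem:exist} and \ref{lem:seg} give
\[
D(i,Z)=\begin{cases}
\emptyset&\text{if $(i,Z)$ is a key},\\
\{i\}&\text{if }Z\cup\{i\}\subseteq A,\\
A\setminus Z&\text{otherwise.}
\end{cases}
\]
One guess thus determines $D(i,Z)$, which settles (T3). By (\ref{eq:DS}), the answer to (T4) depends only on $D(i,Z)$, on $D(j,Z')$, and on whether the two residuals are uncorrelated. They always are when $Z'=Z\cup\{i\}$. When $Z'=Z$, this is an instance of (T2). The guesses $(i,Z)$ and $(j,Z')$ therefore suffice.

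We obtain a deterministic algorithm that makes at most $2T$ guesses, and we may assume that it never repeats one. At most $m$ guesses are answered positively, and their positions in the sequence determine the output. Hence
\[
\frac{2K}3\le\sum_{j=0}^m\binom{2T}j\le\binom{2T+m}m\le\Bigl(\frac{e(2T+m)}m\Bigr)^m .
\]
Taking $m$th roots and using $m=\rho/(s+1)$, we get
\[
2T+m\ge\frac{p}{3\,(s+1)!}\Bigl(\frac{\rho}e\Bigr)^{s+2},
\]
which implies (\ref{eq:lower}).

The term $-p$ in (\ref{eq:lower}) is absorbed by the bound $T\ge\binom p2$. If $g<4(s+1)$, then $pg^{s+2}=O(p)$ for fixed $s$. In both cases $T=\Omega(p^2+pg^{s+2})$, and Theorem \ref{thm:main} gives the matching upper bound.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:CI}]
For the upper bound, put $N=\emptyset$ in Definition \ref{def:dep}, so that the DEP is the DSEP. Run Algorithm \ref{alg:main} with $\Gamma=V\setminus S$ in every round. Decide each statement $\Sep$ by a CI test, and find the edges from $S$ to $U$ by Theorem \ref{thm:gauss}(iii). The proof of Theorem \ref{thm:gauss} uses only d-separation. Hence this returns the DSEP with at most $\binom p2+4p^{s+3}$ CI tests.

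For the lower bound, take $g=p$ in the proof of (\ref{eq:lower}). The graphs used there have $\bar s\le s$ by Lemma \ref{lem:seg}(ii).
\end{proof}

For Theorem \ref{thm:hard}, we must write down a covariance matrix that is faithful to a segmented DAG without knowing that DAG. A \emph{$k$-group system} is a system $\mathcal L$ of linear equations with integer coefficients in unknowns $z\in\{0,1\}^\mu$, $\mu\ge2$. It comes with a partition of $[\mu]$ into $k$ nonempty groups, and it contains the equation $\sum_{i\in F}z_i=1$ for each group $F$. Thus every solution has exactly $k$ ones.

\begin{lemma}\label{lem:encode}
Let $\mathcal L$ be a $k$-group system with $O(\mu)$ equations whose coefficients and constants have $O(\mu)$ bits. In randomized time $\mu^{O(1)}$ one can construct a positive definite integer matrix $\Sigma$ of length $O(\mu^3)$ with the following property. If $\mathcal L$ has exactly one solution $z$, then with probability at least $1/2$:
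\begin{enumerate}
\item $\mathrm N(0,\Sigma)$ is the distribution of a faithful model (\ref{eq:model});
\item its DEP has no undirected clique of size greater than $k+2$;
\item $z$ can be read from the DEP in polynomial time.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $m=2\mu$, and let
\[
A=\{a_1,\ldots,a_m\},\qquad R=\{q\}\cup\{y_i,y_i':i\in[\mu]\}\cup\{c_1,\ldots,c_m\}.
\]
Thus $p=6\mu+1$.

\emph{Step 1: the graph.} For a solution $z$ and $t\in[m]$, define
\[
W_t(z)=\{q,c_1,\ldots,c_{t-1}\}\cup\{y_i':z_i=0,\ i\le t\}\cup\{y_i:z_i=1\text{ or }\mu+i\le t\}.
\]
These are the sets $W_t$ of a segmented DAG $G_z$, with any fixed order inside the blocks. The first block consists of $q$, the $k$ vertices $y_i$ with $z_i=1$, and possibly $y_1'$. The last block consists of the $k$ vertices $y_i'$ with $z_i=1$. Every other block has at most one vertex. By Lemma \ref{lem:seg}(ii), the DSEP of $G_z$ satisfies (ii), and it contains $y_i\to c_1$ exactly when $z_i=1$. It remains to construct $\Sigma$ faithful to $G_z$ from $\mathcal L$ alone.

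\emph{Step 2: equations for $W_t(z)$.} Let $\mathcal L_t$ be the following system in $\xi\in\{0,1\}^{R\setminus\{c_t\}}$.
\begin{enumerate}[label=(\alph*)]
\item $\xi(q)=1$; $\xi(c_u)=1$ for $u<t$; and $\xi(c_u)=0$ for $u>t$.
\item For each $i\in[\mu]$: $\xi(y_i')=0$ if $t<i$; $\xi(y_i)+\xi(y_i')=1$ if $i\le t<\mu+i$; and $\xi(y_i)=1$ if $\mu+i\le t$.
\item The equations of $\mathcal L$, with $z_i$ replaced by $\xi(y_i)$ if $t\le\mu$, and by $1-\xi(y_i')$ if $t>\mu$.
\end{enumerate}
Part (c) selects a solution $z$ of $\mathcal L$, and (a) and (b) then determine all remaining coordinates. So the solutions of $\mathcal L_t$ are exactly the indicator vectors of the sets $W_t(z)$.

For $t>\mu$, write the group equations in (c) as $\sum_{i\in F}\xi(y_i')=|F|-1$. Then, for every $t$, each vertex of $R\setminus\{c_t\}$ occurs in an equation of $\mathcal L_t$ that has coefficients in $\{0,1\}$ and a nonnegative right-hand side.

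\emph{Step 3: equations as vectors.} Represent an equation $\sum_v w(v)\xi(v)=h$ of $\mathcal L_t$ by the vector $h\bm1+w\in\mathbb Z^R$, where $w(c_t)=0$. Let $\Theta_t$ be the real span of these vectors. The equation $\xi(q)=1$ contributes the same vector $\theta^*$ to every $\Theta_t$, and all entries of $\theta^*$ are positive. For $c\in R$ and $W\subseteq R\setminus\{c\}$, define
\[
\varphi_{c,W}(\theta)=(1+|W|)\,\theta(c)-\sum_{v\in W}\theta(v).
\]
Then
\[
\varphi_{c,W}(h\bm1+w)=h+(1+|W|)\,w(c)-\sum_{v\in W}w(v).
\]
If $c=c_t$, this vanishes exactly when the indicator of $W$ satisfies the equation. If $c\ne c_t$, it is at least $1$ for the equation containing $c$ that was described at the end of Step 2. Suppose from now on that $z$ is the only solution of $\mathcal L$, and write $W_t=W_t(z)$. We have shown that
\begin{equation}\label{eq:phi}
\varphi_{c,W}\text{ vanishes on }\Theta_t\quad\Longleftrightarrow\quad(c,W)=(c_t,W_t).
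\end{equation}

\emph{Step 4: the covariance matrix.} Let $\theta_t\in\Theta_t$ for $t\in[m]$. Take independent standard normal variables $x_{a_t}$ $(t\in[m])$, $\eta_0$, and $\eta_v$ $(v\in R)$, and set
\[
x_v=\sum_{t=1}^m\theta_t(v)\,x_{a_t}+\eta_0+\eta_v\qquad(v\in R).
\]
The covariance matrix $\Sigma$ of $\bm X$ is positive definite. The variable $\eta_0$ serves only to describe $\Sigma$; the causal model obtained in Step 5 has no latent variable. In the regression of $\eta_0+\eta_c$ on $(\eta_0+\eta_v)_{v\in W}$, all coefficients equal $1/(1+|W|)$. Hence
\begin{equation}\label{eq:reg}
x_c=\frac1{1+|W|}\Bigl(\sum_{v\in W}x_v+\sum_{t=1}^m\varphi_{c,W}(\theta_t)\,x_{a_t}\Bigr)+\zeta,
\end{equation}
where $\zeta$ is independent of $\bm X_{A\cup W}$.

Regard $\sigma_{ij|Z}=\Cov(x_i,x_j\mid\bm X_Z)$ as a rational function on $\Theta_1\times\cdots\times\Theta_m$. We claim that it is identically zero exactly when $Z$ d-separates $i$ and $j$ in $G_z$. It is zero if $Z\cup\{i,j\}\subseteq A$, and $\sigma_{a_tc_t|Z_t}=0$ by (\ref{eq:phi}) and (\ref{eq:reg}). Put $W=Z\cap R$. By Lemma \ref{lem:seg}(i), it remains to show that the function is nonzero in four cases.
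\begin{enumerate}[label=(\arabic*)]
\item \emph{$i,j\in R$.} When all $\theta_t$ are zero, $\sigma_{ij|Z}=1/(1+|W|)$.
\item \emph{$i=a_t$, $j=a_u$ and $W\ne\emptyset$.} Take $\theta_t=\theta_u=\theta^*$ and all other vectors zero. Given $\bm X_Z$, the pair $(x_i,x_j)$ has precision matrix $I_2+\alpha\bm1\bm1^\top$, where $\alpha={\theta^*_W}^{\!\top}(I_{|W|}+\bm1\bm1^\top)^{-1}\theta^*_W>0$. Hence $\sigma_{ij|Z}=-\alpha/(1+2\alpha)\ne0$.
\item \emph{$i=a_t$, $j=c\in R$ and $(c,W)\ne(c_t,W_t)$.} By (\ref{eq:phi}), we can choose $\theta_t$ with $\varphi_{c,W}(\theta_t)\ne0$. With all other vectors zero, (\ref{eq:reg}) gives $\sigma_{ij|Z}=\varphi_{c,W}(\theta_t)\,\sigma_{ii|Z}/(1+|W|)\ne0$.
\item \emph{$i=a_t$, $j=c_t$, $W=W_t$, and $a_u\notin Z$ for some $u\ne t$.} Set all vectors other than $\theta_t$ and $\theta_u$ to zero. By (\ref{eq:phi}) and (\ref{eq:reg}),
\[
(1+|W|)\,\sigma_{ij|Z}=\varphi_{c_t,W}(\theta_u)\cdot\sigma_{a_ta_u|Z}.
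\]
Both factors are nonzero rational functions on $\Theta_t\times\Theta_u$. For the first this follows from (\ref{eq:phi}), and for the second from case (2), since $q\in W$. Their product is therefore nonzero.
\end{enumerate}

\emph{Step 5: a random choice.} Write each $\theta_t$ as a linear combination of the integer vectors of Step 3. Choose all coefficients independently and uniformly from $[\Lambda]$, where $\Lambda$ is the least power of two that is at least $4p^32^p$. This construction does not use $z$, and it can be carried out whether or not $\mathcal L$ has a unique solution. The entries of $\Sigma$ are integers of $O(\mu)$ bits.

Each $\sigma_{ij|Z}$ is a minor of $\Sigma$ divided by a positive principal minor. The numerator is a polynomial of degree at most $2p$ in the random coefficients. By the Schwartz--Zippel lemma \cite{Schwartz}, a nonzero such polynomial vanishes with probability at most $2p/\Lambda$. There are at most $p^22^p$ triples $(i,j,Z)$. So, with probability at least $1/2$, the vanishing conditional covariances are exactly those prescribed by d-separation in $G_z$.

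Both Gaussian CI and d-separation hold for two sets exactly when they hold for all pairs of their elements. Thus $\mathrm N(0,\Sigma)$ is Markov and faithful to $G_z$. Regressing each variable on its predecessors in a causal order represents it as a model (\ref{eq:model}) with graph $G_z$ and $N=\emptyset$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
We reduce from 3-SAT. A clause with literals $l_1,l_2,l_3$ is satisfied exactly when $l_1+l_2+l_3+u+u'=3$ for some $u,u'\in\{0,1\}$. A formula with $\nu_0$ variables and $M$ clauses thus becomes a system of $M$ linear equations in $\nu=\nu_0+2M$ binary unknowns.

We use the standard grouping of variables (see, e.g., \cite{PW}). For $1\le k\le\nu$, divide the unknowns into $k$ nonempty parts of size at most $\lceil\nu/k\rceil$. Introduce one unknown $z_i$ for each assignment to each part, and require that exactly one assignment per part be selected. Each old unknown is then a sum of some of the $z_i$. This yields a $k$-group system with $\nu\le\mu\le k2^{\lceil\nu/k\rceil}$ that is solvable exactly when the formula is satisfiable.

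Choose weights $\beta_i$ independently and uniformly from $[D]$, where $D$ is a power of two with $2\mu\le D<4\mu$. The isolation lemma \cite{MVV} says that any fixed nonempty family of subsets of $[\mu]$ has a unique member of minimum weight with probability at least $1/2$. For each $h\in[kD]$, add the equation $\sum_i\beta_iz_i=h$ and apply Lemma \ref{lem:encode}. Run the supposed algorithm on the resulting matrix, stopping it at its time bound, and read a candidate $z$ from its output. Accept if some candidate solves the system.

An unsatisfiable formula is never accepted. A satisfiable one is accepted with probability at least $\frac12\cdot\frac12\cdot\frac23$, and a constant number of repetitions raises this above $2/3$.

(i) Take $k=\nu$, so that $\mu=2\nu$. A polynomial-time algorithm for the exact covariance problem then places 3-SAT in RP.

(ii) By the sparsification lemma \cite{IPZ}, rETH implies that, for some $\gamma>0$, no bounded-error algorithm decides 3-SAT in time $O(2^{\gamma(\nu_0+2M)})=O(2^{\gamma\nu})$. Fix $s\ge4$ and take $k=s-2\ge s/2$. Formulas with $\nu<k$ are decided directly. For the others, $\mu=O(2^{2\nu/s})$ and $L=O(\mu^3)$. An algorithm with running time $O(L^{\delta s})$ would therefore decide 3-SAT in time
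\[
O(\mu^{C+3\delta s})=O\bigl(2^{(2C/s+6\delta)\nu}\bigr),
\]
where $C$ is an absolute constant. For $\delta=\gamma/12$ and $s\ge4C/\gamma$, this is a contradiction.
\end{proof}

\end{document}
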